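Claude

*Autonomous unpublished manuscript*

UDC 519.8

# A SHORT PROOF OF DEM'YANOV'S THEOREM ON FINDING SADDLE POINTS ON POLYHEDRA

Dem'yanov $(^{1})$ proposed a method of successive approximations for a twice continuously differentiable, strongly convex-concave function on a product of bounded polyhedra. He announced that, for fixed $\varepsilon>0$, all its limit points are $\varepsilon$-saddle points. Below this theorem is proved under its original hypotheses, together with a geometric rate for the residual $d_\varepsilon$. The proof rests on one observation: the cone that defines the residual may change during a step, but the nearest point already found in it stays in it. It is therefore unnecessary to differentiate the residual, to follow or bound the multipliers, or to treat degenerate constraints separately.

No proof is printed in $(^{1})$, and I know of none elsewhere. I have seen only the opening of the later survey $(^{2})$, and so cannot make a comparison with any proof it may contain. The sources of the ingredients are given in Remark 2.

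Consider nonempty bounded polyhedra

$$\Omega_1=\{x\in E_n\mid (A_i,x)+a_i\le 0,\ i\in\overline{1,N_1}\},$$

$$\Omega_2=\{y\in E_m\mid (B_j,y)+b_j\le 0,\ j\in\overline{1,N_2}\},$$

written with unit normals $A_i$, $B_j$. The hypotheses of $(^{1})$, in force throughout, are that $f(x,y)$ is twice continuously differentiable on $\Omega=\Omega_1\times\Omega_2$ and satisfies there

$$\left(V,\frac{\partial^2f}{\partial x^2}V\right)\ge M_1\|V\|^2,\qquad -\left(W,\frac{\partial^2f}{\partial y^2}W\right)\ge M_2\|W\|^2$$

for all $V\in E_n$, $W\in E_m$, with constants $M_1,M_2>0$. A point $[x^*,y^*]\in\Omega$ is a *saddle point* if $f(x^*,y)\le f(x^*,y^*)\le f(x,y^*)$ whenever $[x,y]\in\Omega$.

We treat the two variables together. Put $u=[x,y]$ and write all the constraints as $h_i(u)\equiv(C_i,u)+c_i\le0$, where $C_i$ runs through the unit vectors $[A_i,0]$ and $[0,B_j]$. Put

$$F(u)=[\partial f/\partial x,\ -\partial f/\partial y],\qquad M=\min\{M_1,M_2\},\qquad L=\max_{u\in\Omega}\|F'(u)\|.$$

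The mixed derivatives cancel in the quadratic form of $F'(u)$, so $(w,F'(u)w)\ge M\|w\|^2$ for all $w$. In particular $L\ge M$. Integration along the segment from $u$ to $v$ gives, for $u,v\in\Omega$,

$$(F(v)-F(u),\,v-u)\ge M\|v-u\|^2,\qquad \|F(v)-F(u)\|\le L\|v-u\|. \tag{1}$$

For $u\in\Omega$ and $\varepsilon\ge0$ define

$$Q_\varepsilon(u)=\{i\mid h_i(u)\ge-\varepsilon\},\qquad \Gamma_\varepsilon(u)=\Big\{-\sum_{i\in Q_\varepsilon(u)}\lambda_iC_i\ \Big|\ \lambda_i\ge0\Big\},$$

an empty sum being zero. The convex cone $\Gamma_\varepsilon(u)$ is finitely generated and hence closed. Denote by $z_\varepsilon(u)$ its point nearest to $F(u)$, and put

$$p_\varepsilon(u)=z_\varepsilon(u)-F(u),\qquad d_\varepsilon(u)=\tfrac12\|p_\varepsilon(u)\|^2.$$

In the notation of $(^{1})$, $\Gamma_\varepsilon(u)=\Gamma^+_{1\varepsilon}(x)\times\Gamma^+_{2\varepsilon}(y)$. Projection onto a product is carried out factor by factor, so $p_\varepsilon$ is exactly the direction $[g_\varepsilon,q_\varepsilon]$ of that paper, and $d_\varepsilon$ is its function $\frac12(d_{1\varepsilon}^2+d_{2\varepsilon}^2)$. As there, an *$\varepsilon$-saddle point* is a point of $\Omega$ at which $d_\varepsilon$ vanishes.

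Take any representation $z_\varepsilon(u)=-\sum_{i\in Q_\varepsilon(u)}\lambda_iC_i$ with $\lambda_i\ge0$. Its coefficients minimize $\frac12\|F(u)+\sum\lambda_iC_i\|^2$ over the nonnegative orthant. At the minimum, the derivative with respect to $\lambda_i$ equals $-(C_i,p_\varepsilon(u))$. It must be nonnegative, and zero if $\lambda_i>0$. Thus

$$(C_i,p_\varepsilon(u))\le0\ \text{ for } i\in Q_\varepsilon(u),\qquad (C_i,p_\varepsilon(u))=0\ \text{ if }\lambda_i>0. \tag{2}$$

The following criterion from $(^{1})$ explains the terminology. It is not used in the proof of the main result, Theorem 2.

**Theorem 1.** *The saddle points of $f$ on $\Omega$ are exactly the zeros of $d_0$. There is at most one of them.*

**Proof.** Since $f$ is convex in $x$ and concave in $y$, a point $u\in\Omega$ is a saddle point if and only if

$$(F(u),v-u)\ge0\quad\text{for all }v\in\Omega. \tag{3}$$

If $d_0(u)=0$, then $F(u)=z_0(u)$, and so $(F(u),v-u)=-\sum_{i\in Q_0(u)}\lambda_ih_i(v)\ge0$. If instead $p=p_0(u)\ne0$, then (2) shows that $u+\alpha p\in\Omega$ for small $\alpha>0$ and that $(F(u),p)=(z_0(u)-p,p)=-\|p\|^2$. Hence (3) fails. Finally, adding the inequalities (3) for two saddle points $u,v$ gives $(F(v)-F(u),v-u)\le0$, and $u=v$ by (1). ∎

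The function $d_\varepsilon$ is in general discontinuous. We need two facts about it. Both come from bounding the distance to a cone by the distance to a point known to lie in it.

**Lemma 1.** *Let $u\in\Omega$, $p=p_\varepsilon(u)$, $\alpha>0$ and $\alpha\|p\|\le\varepsilon$. Then $v=u+\alpha p$ belongs to $\Omega$, and*

$$d_\varepsilon(v)\le(1-2M\alpha+L^2\alpha^2)\,d_\varepsilon(u).$$

**Proof.** For $i\in Q_\varepsilon(u)$ we have $h_i(v)\le h_i(u)\le0$ by (2). For the other indices, $h_i(v)<-\varepsilon+\alpha\|p\|\le0$. Hence $v\in\Omega$.

If $\lambda_i>0$, then $h_i(v)=h_i(u)$ by (2), and so $i\in Q_\varepsilon(v)$. Consequently

$$z_\varepsilon(u)\in\Gamma_\varepsilon(v). \tag{4}$$

Writing $\Delta=F(v)-F(u)$, we obtain from (4) and (1)

$$2d_\varepsilon(v)\le\|z_\varepsilon(u)-F(v)\|^2=\|p\|^2-2(p,\Delta)+\|\Delta\|^2\le(1-2M\alpha+L^2\alpha^2)\|p\|^2.\qquad ∎$$

**Lemma 2.** *If $u_k\to u$ in $\Omega$ and $\varepsilon_k\to\varepsilon$, $\varepsilon_k\ge0$, then $d_\varepsilon(u)\le\liminf d_{\varepsilon_k}(u_k)$.*

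**Proof.** If $h_i(u)<-\varepsilon$, then $h_i(u_k)<-\varepsilon_k$ for large $k$. There are finitely many constraints, so for large $k$ we have $Q_{\varepsilon_k}(u_k)\subset Q_\varepsilon(u)$, and hence $z_{\varepsilon_k}(u_k)\in\Gamma_\varepsilon(u)$. Therefore

$$\|p_\varepsilon(u)\|\le\|z_{\varepsilon_k}(u_k)-F(u)\|\le\|p_{\varepsilon_k}(u_k)\|+L\|u_k-u\|,$$

and the last term tends to zero. ∎

We now recall the method of $(^{1})$. A number $\varepsilon>0$ and a starting point $u_1\in\Omega$ are chosen arbitrarily. At $u_k$ one computes $p_k=p_\varepsilon(u_k)$. If $p_k=0$, an $\varepsilon$-saddle point has been reached and the method stops. Otherwise $u_{k+1}=u_k+\alpha_kp_k$, where $\alpha_k$ is any solution of the problem

$$\min\{d_\varepsilon(u_k+\alpha p_k)\mid \alpha\ge0,\ u_k+\alpha p_k\in\Omega\}. \tag{5}$$

A solution exists because the admissible $\alpha$ form a compact interval and $d_\varepsilon$ is lower semicontinuous by Lemma 2. Every solution is positive because, by Lemma 1, small positive steps strictly decrease $d_\varepsilon$.

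**Theorem 2.** *Let $\varepsilon>0$ and $p_1\ne0$, and put $\tau=\min\{M/L^2,\ \varepsilon/\|p_1\|\}$. Then the points produced by the method satisfy*

$$d_\varepsilon(u_{k+1})\le(1-M\tau)^k\,d_\varepsilon(u_1),\qquad 0\le 1-M\tau<1. \tag{6}$$

*If the method does not stop, then all limit points of $\{u_k\}$ are $\varepsilon$-saddle points of $f$ on $\Omega_1\times\Omega_2$.*

**Proof.** Since $\alpha=0$ is admissible in (5), the norms $\|p_k\|$ do not increase, and so $\tau\|p_k\|\le\varepsilon$ for all $k$. By Lemma 1 the same step $\tau$ is admissible at every iteration, and

$$d_\varepsilon(u_{k+1})\le d_\varepsilon(u_k+\tau p_k)\le(1-2M\tau+L^2\tau^2)\,d_\varepsilon(u_k)\le(1-M\tau)\,d_\varepsilon(u_k).$$

As $0<M\tau\le M^2/L^2\le1$, this proves (6). For an infinite sequence it follows that $d_\varepsilon(u_k)\to0$, and Lemma 2 gives $d_\varepsilon(u)=0$ at each limit point $u$. ∎

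The same lemmas justify the procedure of $(^{1})$ for finding the saddle point itself. Choose $a>0$, $\varepsilon_1>0$ and $v_0\in\Omega$, and put $\varepsilon_s=2^{1-s}\varepsilon_1$. Stage $s=1,2,\dots$ runs the method with $\varepsilon=\varepsilon_s$ from $v_{s-1}$ until it reaches a point $v_s$ with $d_{\varepsilon_s}(v_s)\le a\varepsilon_s$.

**Corollary.** *Every stage ends after finitely many steps, and $\{v_s\}$ converges to the unique saddle point of $f$ on $\Omega$.*

**Proof.** The stages are finite by (6). By Lemma 2, $d_0$ vanishes at each limit point of $\{v_s\}$. By Theorem 1 such a point is a saddle point, and there is no other. Since $\Omega$ is compact, a limit point exists and the whole sequence converges to it. ∎

**Remark 1.** The proof of Theorem 2 uses $f$ only through (1), so it applies to any strongly monotone Lipschitz map $F$ on a bounded polyhedron. One may also replace the minimization (5) by the constant step $\alpha_k=\tau$. Lemma 1 then gives $\|p_k\|\le\|p_1\|$ and (6) by induction. In this variant the step lengths $\tau\|p_k\|$ are bounded by a convergent geometric series, so the whole sequence converges. Its limit is an $\varepsilon$-saddle point by Lemma 2.

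**Remark 2.** The method, the function $d_\varepsilon$, the saddle-point criterion and the two convergence assertions are Dem'yanov's. He also states the relations (2), which are the usual optimality conditions for nonnegative least squares. The use of nearly active constraints to prevent vanishing steps goes back to Zoutendijk $(^{3})$. The factor $1-2M\alpha+L^2\alpha^2$ comes from the classical contraction argument for strongly monotone maps $(^{4})$.

For $\varepsilon=0$, the quantity $\|p_0\|$ is known to be nonincreasing along the continuous flow $(^{5})$. Under the name *tangent residual*, it is shown in $(^{6})$ to be nonincreasing along extragradient iterations, and there too it is estimated by means of particular normal vectors. For convex quadratic minimization with $\varepsilon=0$, the change of the projection along the ray $u+\alpha p_0(u)$ is computed in $(^{7})$, Section 3. That calculation follows the multipliers of a linearly independent set of constraints, at first under strict complementarity. For the present theorem, the inclusion (4) makes any such calculation unnecessary. No result of these works is assumed in the proofs above.
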